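\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\xls}{\widetilde{x}_{\rm LS}}
\newcommand{\smin}{\widetilde{\sigma}_{\rm min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\myNum}[1]{(\emph{#1})}
\newcommand{\smartparagraph}[1]{\vspace{2pt} \noindent {\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Kaczmarz Iterates Surround the Weighted Least Squares Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz (RK) algorithm does not converge on an inconsistent linear system, and its iterates are usually described by bounds in expectation. This paper studies the set on which the iterates accumulate. We prove that, unless a change of variables decouples the system, the limit points almost surely cover the whole boundary of every bounded cell cut out by the equations. With $n$ unknowns, the limit set therefore has dimension exactly $n-1$, and the region it encloses coincides, up to closure, with the set of weighted least squares solutions. If the relaxation parameter is at most $1/2$, each of these solutions is itself a limit point, and the constant $1/2$ cannot be increased. We also give a closed-form radius that confines the iterates for every order of the rows. Finally, for $m\to\infty$ equations in a fixed number $n\ge2$ of unknowns, with Gaussian noise in the matrix and the right-hand side, we show that the rescaled limit set converges to a ball. The radius of the limit set has order $m^n$, although the mean squared convergence horizon stays bounded.
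\end{abstract}

\textbf{AMS subject classes.} 15A06, 28A80, 52C35, 60D05, 65F10, 65F20, 68W20

\section{Introduction}

Large linear systems are often solved by methods that read one equation at a time, and the oldest of these is the Kaczmarz algorithm \cite{K}. Measured data are rarely exact. In place of a system $Ax=b$, one is typically given
\begin{equation}\label{sys}
\tA x\approx \tb,\qquad \tA=A+E\in\R^{m\times n},\quad \tb=b+\epsilon\in\R^m,
\end{equation}
which in general has no solution. Let $\ta_i^\top$ be the $i$-th row of $\tA$, and let $H_i=\{x:\ta_i^\top x=\tb_i\}$. Given $x_0$ and a relaxation parameter $\lambda\in(0,2)$, the algorithm computes
\begin{equation}\label{rk}
x_{k+1}=x_k-\lambda\,\frac{\ta_{i(k)}^\top x_k-\tb_{i(k)}}{\|\ta_{i(k)}\|^2}\,\ta_{i(k)},\qquad k=0,1,2,\ldots.
\end{equation}
Unless stated otherwise, $\lambda=1$, so that each step is the orthogonal projection onto $H_{i(k)}$. In the randomized Kaczmarz algorithm (RK), the indices $i(k)$ are independent and identically distributed. Our results allow any positive row probabilities.

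With probabilities proportional to $\|\ta_i\|^2$, Strohmer and Vershynin \cite{SV} proved linear convergence for consistent systems. Convergence up to a \emph{horizon} was established for noise in $b$ by Needell \cite{N} and by Zouzias and Freris \cite{ZF}, and for noise in both $A$ and $b$ by Bergou et al.\ \cite{B1}; see also \cite{GW}. Bergou, Boucherouite, Dutta, Li, and Ma \cite{B2} then asked where the limit points of $\{x_k\}$ are. For a matrix of full column rank, their main estimate reads as follows.

\begin{theorem}[\cite{B2}, Section 2]\label{thm:ms}
Let row $i$ be sampled with probability $\|\ta_i\|^2/\|\tA\|_F^2$. For all $x_0,x_*\in\R^n$,
\[
\mathbb{E}\|x_k-x_*\|^2\le\Big(1-\frac{\smin^2}{\|\tA\|_F^2}\Big)^k\|x_0-x_*\|^2+\frac{\|\tA x_*-\tb\|^2}{\smin^2},
\]
where $\smin$ is the smallest singular value of $\tA$.
\end{theorem}

The horizon $\|\tA x_*-\tb\|/\smin$ is smallest at the least squares solution $\xls=\tA^\dagger\tb$. It is inferred in \cite[Section 4]{B2} that all limit points lie within this distance of $\xls$. However, a mean squared bound permits rare excursions, and a place that is visited rarely is still visited infinitely often. The inference already fails for a $3\times2$ system (Section~\ref{sec:examples}), so the question of \cite{B2} needs a different approach.

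Two kinds of results are known about individual trajectories. The first is boundedness, proved by Aharoni, Duchet, and Wajnryb \cite{ADW} and by Meshulam \cite{M}, and recently extended in \cite{BT,RC}.

\begin{theorem}[\cite{ADW,M}; see \cite{BT}, Theorem 4.3]\label{thm:bdd}
There is a constant $K=K(\tA,\tb,\lambda)$ such that the iterates \eqref{rk} satisfy $\|x_k\|\le\|x_0\|+K$ for all $x_0$, all $k$, and all choices of the rows.
\end{theorem}

The second comes from the theory of iterated function systems. In the work closest to ours, Le\'sniak \cite{L} relates the limit sets of random projections to minimal invariant sets. He observes that three lines in the plane can produce a whole triangle, while other configurations produce finite sets. Cantor sets occur as well (Section~\ref{sec:examples}). One might therefore expect the limit set to depend delicately on the angles between the rows. We show that a purely algebraic condition forces it to contain large, explicit pieces of all the hyperplanes, whatever the angles.

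Call $\tA$ \emph{irreducible} if its rows cannot be split into two nonempty groups whose spans meet only at $0$. In other words, no change of variables separates \eqref{sys} into two systems with disjoint sets of unknowns. If $m>n$ and the noise $(E,\epsilon)$ has a density, then \eqref{sys} is almost surely irreducible and inconsistent. Irreducibility also allows sparse matrices and parallel or orthogonal rows.

Our contributions are the following; Table~\ref{table1} compares them with earlier results.

\myNum{i} \smartparagraph{Location of the limit points.} For every irreducible inconsistent system, the projection of any weighted least squares solution onto any $H_i$ is a limit point of RK (Theorem~\ref{thm:main}). This is our main result. It determines the dimension of the limit set, the region that it encloses, and the closest approach of the iterates to $\xls$. Irreducibility is exactly the condition needed (Corollary~\ref{cor:iff}).

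\myNum{ii} \smartparagraph{A sharp threshold for relaxation.} No constant relaxation parameter removes any limit point. For $\lambda\le1/2$, the limit set contains all weighted least squares solutions (Theorem~\ref{thm:relax}).

\myNum{iii} \smartparagraph{Size and shape of the limit set.} We give a ball that does contain all limit points, centered at an arbitrary reference point (Theorem~\ref{thm:radius}). We then determine the asymptotic size and shape of the limit set for tall systems with Gaussian noise (Theorem~\ref{thm:shape}).

\begin{table}[t]
\footnotesize\centering
\begin{tabular}{llll}
\toprule
Quantity & Assumptions & Conclusion & Reference\\
\midrule
$\limsup\mathbb{E}\|x_k-x_*\|^2$ & row norm sampling & $\le\|\tA x_*-\tb\|^2/\smin^2$ & \cite{B2}\\
$\sup\|x_k\|$ & none & finite & \cite{ADW,M,BT}\\
\midrule
limit set & irreducible, inconsistent & contains all $P_i(\X)$ & Theorem~\ref{thm:main}\\
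limit set & $\lambda\le1/2$ & contains $\X$ & Theorem~\ref{thm:relax}\\
$\limsup\|x_k-x_*\|$ & $\lambda\le1$ & $\le\rho(x_*)$ & Theorem~\ref{thm:radius}\\
limit set & Gaussian noise, $m\to\infty$ & ball at scale $m^n$ & Theorem~\ref{thm:shape}\\
\bottomrule
\end{tabular}
\caption{\textbf{Long-run behavior of RK on noisy systems.} Here $\X$ is the closure of the set of weighted least squares solutions, and $P_i$ is the projection onto $H_i$.}
\label{table1}
\end{table}

\subsection{Notations}

We assume that $\tA$ has no zero rows and has rank $n$. The rank assumption costs nothing, because the iterates stay in $x_0+{\rm range}(\tA^\top)$. For a rank-deficient matrix, our statements hold in that affine space, with $n$ replaced by the rank. We write
\[
u_i=\frac{\ta_i}{\|\ta_i\|},\qquad r_i(x)=\frac{\ta_i^\top x-\tb_i}{\|\ta_i\|},\qquad P_ix=x-r_i(x)u_i,\qquad T_ix=x-\lambda r_i(x)u_i.
\]
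For $S\subseteq[m]=\{1,\ldots,m\}$, let $W_S={\rm span}\{u_i:i\in S\}$, and let $\Pi_S$ be the orthogonal projector onto $W_S$. We call $S$ \emph{independent}, or a \emph{basis}, if the vectors $u_i$, $i\in S$, are so. A \emph{circuit} is a minimal dependent set. For independent $S$, the volume of the parallelepiped spanned by these unit vectors is $\vol(S)\in(0,1]$, with $\vol(\emptyset)=1$.

The equations of a basis $B$ have a unique solution $v_B$, called a \emph{vertex}. The \emph{cells} are the connected components of $\R^n\setminus\bigcup_iH_i$. For $w\in(0,\infty)^m$, the \emph{weighted least squares solution} $x_w$ minimizes $\sum_iw_ir_i(x)^2$. It is characterized by
\begin{equation}\label{normal}
\sum_iw_ir_i(x_w)u_i=0.
\end{equation}
The weights $w_i=\|\ta_i\|^2$ give $\xls$. The closure of the set of all $x_w$ is denoted by $\X$.

\section{Using invariant sets}\label{sec:inv}

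This section replaces the random set of limit points by a deterministic set. We begin with a classical fact \cite{P,AA}, whose short proof we include.

\begin{lemma}\label{lem:prod}
Let $Q_1,\ldots,Q_q$ be symmetric matrices with eigenvalues in $(-1,1]$, and let $N$ be the space of their common fixed vectors. If every index occurs infinitely often in $j_0,j_1,\ldots$, then both $Q_{j_k}\cdots Q_{j_0}$ and $Q_{j_0}\cdots Q_{j_k}$ converge to the orthogonal projector onto $N$.
\end{lemma}

\begin{proof}
The two products are transposes of each other, so we treat the first. Each $Q_j$ preserves $N^\perp$, and $\|Q_jy\|<\|y\|$ unless $Q_jy=y$. Let $y_0\in N^\perp$ and $y_{k+1}=Q_{j_k}y_k$. If $y$ is a cluster point of this sequence, then $\|y_k\|$ decreases to $\|y\|$.

Suppose that $y\ne0$. Then $J=\{j:Q_jy\neq y\}$ is nonempty, and $\delta=\min_{j\in J}(\|y\|-\|Q_jy\|)>0$. Choose $k$ with $\|y_k-y\|<\delta$, and let $l\ge k$ be the first time at which $j_l\in J$. Then $\|y_l-y\|<\delta$, so $\|y_{l+1}\|<\|Q_{j_l}y\|+\delta\le\|y\|$, a contradiction.
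\end{proof}

Call a set \emph{invariant} if it is nonempty, closed, and mapped into itself by every $T_i$. The \emph{orbit} of a point consists of its images under all finite compositions of the $T_i$. The next statement is a form of the well-known chaos game principle; compare \cite{L}.

\begin{proposition}\label{prop:L}
There is a smallest invariant set $L_\lambda$. It is compact, contains all vertices, and is the closure of the orbit of any of its points. It is mapped into itself by every $P_i$. With probability one, for every $x_0$, the set of limit points of the RK iterates is $L_\lambda$.
\end{proposition}

\begin{proof}
Let $B$ be a basis, and let $F$ be the composition of the $T_i$, $i\in B$, in some order. Then $F$ fixes $v_B$. By Lemma~\ref{lem:prod}, $F^k\to v_B$ uniformly on bounded sets. Hence every invariant set contains all vertices, and the intersection $L_\lambda$ of all invariant sets is invariant. The closure of an orbit is invariant, and it is compact by Theorem~\ref{thm:bdd}. Together with $T_i^k\to P_i$, this proves the deterministic assertions.

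With probability one, every finite word occurs infinitely often in the sequence $i(0),i(1),\ldots$. Fix such a sequence. The iterates started at $v_B$ stay in $L_\lambda$, and their distance from $x_k$ tends to zero by Lemma~\ref{lem:prod}. Thus all limit points lie in $L_\lambda$.

Conversely, let $z\in L_\lambda$ and $\delta>0$. Some composition $G$ maps $v_B$ to within $\delta/2$ of $z$. For large $l$, the map $G\circ F^l$ sends the whole bounded set $\{x_k\}$ to within $\delta$ of $z$. The corresponding word occurs infinitely often, so $z$ is a limit point.
\end{proof}

We write $L=L_1$. Since $\bigcup_iH_i$ and $L_\lambda$ are both preserved by the projections,
\begin{equation}\label{incl}
L\subseteq\bigcup_iH_i\qquad\text{and}\qquad L\subseteq L_\lambda\quad\text{for all }\lambda\in(0,2).
\end{equation}

We also need the geometry of $\X$. Parts (a) and (b) below are known in substance; see \cite{BTe,HN}.

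\begin{lemma}\label{lem:wls}
{\rm(a)} A point of a cell is a weighted least squares solution if and only if the cell is bounded.
{\rm(b)} The set $\X$ is connected and contains all vertices.
{\rm(c)} If $\tA$ is irreducible and \eqref{sys} is inconsistent, then $\X$ is the closure of the union of the bounded cells.
\end{lemma}

\begin{proof}
(a) The cell of $z$ is unbounded exactly when some $e\neq0$ satisfies $r_i(z)u_i^\top e\ge0$ for all $i$. These numbers cannot all vanish, as the rank is $n$. By Stiemke's theorem of the alternative, there is no such $e$ exactly when $\sum_iw_ir_i(z)u_i=0$ for some positive $w$.

(b) The map $w\mapsto x_w$ is continuous. If $w_i=1$ on a basis $B$ and the other weights tend to zero, then $x_w\to v_B$.

(c) Each $r_i(x_w)$ is a rational function of $w$. Let $J$ be the set of indices for which it is not identically zero, and let $J'=[m]\setminus J$. Inconsistency gives $J\ne\emptyset$. For a dense set of weights, $r_j(x_w)\ne0$ for all $j\in J$. Take such a $w$ and put $G=\sum_iw_iu_iu_i^\top$. Differentiating \eqref{normal} gives $\partial x_w/\partial w_j=-r_j(x_w)G^{-1}u_j$. Therefore $u_i^\top G^{-1}u_j=0$ for $i\in J'$ and $j\in J$. Since $G^{-1}$ is positive definite, $W_J\cap W_{J'}=\{0\}$, and irreducibility forces $J'=\emptyset$. Thus $x_w$ lies in a cell for a dense set of weights, and (a) completes the proof.
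\end{proof}

\section{Locating the limit points of the RK iterates}\label{sec:main}

We first treat the smallest inconsistent subsystems, each of which bounds a simplex. We then pass from one such subsystem to another.

\subsection{With a single circuit}

A \emph{dependency} is a vector $y\in\R^m$ with $\sum_iy_iu_i=0$. A circuit $C$ is the support of a dependency $y$, unique up to scaling, and $\gamma=\sum_iy_ir_i(x)$ does not depend on $x$. If $\gamma\neq0$, we call $C$ \emph{inconsistent}, scale $y$ so that $\gamma=1$, and set
\[
\Delta_C=\{x\in\R^n:\ y_ir_i(x)\ge0\ \text{ for all }i\in C\}.
\]
On any translate of $W_C$, which has dimension $|C|-1$, the functions $y_ir_i$, $i\in C$, determine the point and sum to one. They are thus barycentric coordinates, and $\Delta_C$ meets the translate in a simplex.

For strict contractions, a compact set that is covered by its own images lies in the attractor; this follows from \cite{H}. For projections the statement is false, since every subset of $\bigcup_iH_i$ is covered by its own images. The next proof repairs the covering argument by building backward trajectories that are forced to use every equation of the circuit.

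\begin{lemma}\label{lem:simplex}
Let $C$ be an inconsistent circuit, let $p\in L_\lambda$, and let $\Delta=\Delta_C\cap(p+W_C)$. If $\lambda=1$, then the relative boundary $\partial\Delta$ lies in $L$. If $\lambda\le1/2$, then $\Delta\subseteq L_\lambda$.
\end{lemma}

\begin{proof}
Multiplying an equation by $-1$ does not change $T_i$. We may therefore assume that $\Delta=\{x\in p+W_C:r_i(x)\ge0,\ i\in C\}$. For $\lambda=1$, let $Y=\partial\Delta$, and let $Z$ be the set of points lying on at least two facets. For $\lambda\le1/2$, let $Y=\Delta$ and $Z=\partial\Delta$.

Every $z\in Y\setminus Z$ has a predecessor
\begin{equation}\label{back}
z'=z+\tau u_i\in Y,\qquad T_iz'=z,\qquad i\in C,\quad\tau>0.
\end{equation}
Indeed, for $\lambda=1$, let $H_i$ carry the facet containing $z$, and follow the inner normal $u_i$ across $\Delta$ until the boundary is reached again. For $\lambda\le1/2$, let $i\in C$ minimize $r_i(z)$, and take $\tau=\frac{\lambda}{1-\lambda}r_i(z)$. Then $T_iz'=z$. Moreover $\tau\le r_i(z)$, so $r_j(z')\ge r_j(z)-r_i(z)\ge0$ for all $j\in C$.

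The set $Z$ and its images under all finite compositions of the $T_i$ form a countable union of polytopes of dimension less than $\dim Y$. The points of $Y$ outside this union are dense in $Y$. As $L_\lambda$ is closed, it suffices to treat such a point $z_0$. Starting from $z_0$, repeated use of \eqref{back} never reaches $Z$. We obtain an infinite sequence
\[
z_{k+1}=z_k+\tau_ku_{i_k}\in Y,\qquad T_{i_k}z_{k+1}=z_k,\qquad\tau_k>0.
\]

Let $J$ be the set of indices that occur infinitely often among the $i_k$. We claim that $J=C$. Otherwise $J$ is independent. Since the $z_k$ are bounded and all $\tau_k$ are positive, it follows that $\sum_k\tau_k<\infty$. Hence $z_k$ converges to a point $z_\infty$. From $\lambda r_{i_k}(z_{k+1})=\tau_k\to0$ we get $z_\infty\in H_j$ for all $j\in J$. The nonexpansive maps $T_j$, $j\in J$, therefore fix $z_\infty$, and
\[
\|z_k-z_\infty\|\le\|z_{k+1}-z_\infty\|\qquad\text{for all large }k.
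\]
These distances tend to zero, so they vanish for all large $k$. This contradicts $\tau_k>0$ and proves the claim.

Let $F_k=T_{i_0}\circ\cdots\circ T_{i_k}$ and $Q_i=I-\lambda u_iu_i^\top$. Since $F_k(z_{k+1})=z_0$,
\[
F_k(p)-z_0=Q_{i_0}\cdots Q_{i_k}(p-z_{k+1}).
\]
By Lemma~\ref{lem:prod}, the matrix product tends to $I-\Pi_C$. The vectors $p-z_{k+1}$ are bounded and lie in $W_C$. Thus the points $F_k(p)\in L_\lambda$ converge to $z_0$.
\end{proof}

\subsection{With an arbitrary irreducible system}

Lemma~\ref{lem:simplex} only fills those slices of $\Delta_C$ that are already known to meet $L$. If the circuits are small, these slices have low dimension. Our main theorem shows that overlapping circuits together reach full-dimensional pieces of the hyperplanes.

\begin{theorem}\label{thm:main}
Let $\tA$ be irreducible and let \eqref{sys} be inconsistent. Then
\[
P_i(\X)\subseteq L\qquad\text{for every }i\in[m].
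\]
\end{theorem}

We use the conformal decomposition theorem \cite{R}: every dependency $y$ is a sum of dependencies supported on circuits, whose nonzero entries have the same signs as the corresponding entries of $y$. We say that a circuit $C$ \emph{surrounds} $z$ if it supports a dependency $y$ with $y_ir_i(z)>0$ for all $i\in C$. Such a circuit is inconsistent, and $z+W_C^\perp\subseteq\Delta_C$.

\begin{proof}
By Lemma~\ref{lem:wls}(c), it is enough to prove $P_iz\in L$ when $z=x_w$ lies in a bounded cell. Let $\mathcal C$ be the family of circuits that surround $z$. Join two indices by an edge if they belong to a common member of $\mathcal C$.

We first show that this graph on $[m]$ is connected. By \eqref{normal}, $y^0=(w_jr_j(z))_j$ is a dependency with no zero entry. Every dependency with the signs of $y^0$ is a sum of dependencies supported on members of $\mathcal C$. An arbitrary dependency $y$ is the difference of two such vectors, namely $y+ty^0$ and $ty^0$ for large $t$. Hence the dependencies supported on members of $\mathcal C$ span all dependencies. Suppose that $[m]$ splits into nonempty sets $J$ and $J'$ with no edge between them. Then the restriction of every dependency to $J$ is again a dependency. This means that $W_J\cap W_{J'}=\{0\}$, contrary to irreducibility.

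Next, we show that for $C\in\mathcal C$, $j,j'\in C$, and $e\in\R^n$,
\begin{equation}\label{transfer}
P_j(z+e)\in L\quad\Longrightarrow\quad P_{j'}\big(z+(I-\Pi_C)e\big)\in L.
\end{equation}
Put $p=P_j(z+e)$ and $x=z+(I-\Pi_C)e$. Then $x\in\Delta_C$ and $x-p\in W_C$, so $x$ lies in the simplex $\Delta=\Delta_C\cap(p+W_C)$. The line $x+\R u_{j'}$ is contained in $p+W_C$, and hence meets $\partial\Delta$ at some point $x'$. Lemma~\ref{lem:simplex} gives $x'\in L$. Therefore $P_{j'}x=P_{j'}x'\in L$, which is \eqref{transfer}.

Finally, choose a closed walk $i=j_0,j_1,\ldots,j_q=i$ that visits every index, and circuits $C_l\in\mathcal C$ containing $j_{l-1}$ and $j_l$. Let
\[
M=(I-\Pi_{C_q})\cdots(I-\Pi_{C_1}).
\]
The spaces $W_{C_l}$ span $\R^n$, so $M^k\to0$ by Lemma~\ref{lem:prod}. Pick $e$ with $z+e\in L$; then $P_i(z+e)\in L$. Applying \eqref{transfer} along $k$ rounds of the walk gives $P_i(z+M^ke)\in L$. Letting $k\to\infty$, we obtain $P_iz\in L$.
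\end{proof}

The theorem has the following consequences for the geometry of the limit set.

\begin{corollary}\label{cor:geom}
Let $\tA$ be irreducible and let \eqref{sys} be inconsistent.
\begin{itemize}
\item[{\rm(a)}] The set $L$ has nonempty relative interior in every $H_i$. Its Hausdorff dimension is $n-1$, and its $(n-1)$-dimensional measure is positive and finite.
\item[{\rm(b)}] The set $L$ contains the boundary of every bounded cell, and the bounded components of $\R^n\setminus L$ are exactly the bounded cells. Thus a point lying on no $H_i$ is enclosed by $L$ if and only if it is a weighted least squares solution.
\item[{\rm(c)}] With probability one, for every $z\in\X$, and in particular for $z=\xls$,
\[
\liminf_{k\to\infty}\|x_k-z\|=\min_i\frac{|\ta_i^\top z-\tb_i|}{\|\ta_i\|}.
\]
\item[{\rm(d)}] If $n\ge2$, then $L$ is connected.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:wls}(c), $\X$ has nonempty interior. With \eqref{incl} and the compactness of $L$, this gives (a).

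A boundary point of a bounded cell lies in $\X$ and is fixed by some $P_i$, so it belongs to $L$. Each bounded cell is therefore a component of $\R^n\setminus L$. Any other component is open, so it meets an unbounded cell, and then contains that cell. This proves (b).

The lower limit in (c) equals $\dist(z,L)$. This is at least $\min_i\dist(z,H_i)$ by \eqref{incl}, and equality holds because all $P_iz$ lie in $L$.

For (d), set $\Sigma_0=\X$ and $\Sigma_{k+1}=\bigcup_iP_i(\Sigma_k)$. Suppose that $\Sigma_k$ is connected and contains all vertices, as is the case for $k=0$. Then $P_i(\Sigma_k)$ is connected and contains the vertices on $H_i$. Two nonparallel hyperplanes share a vertex, and two parallel ones are both nonparallel to a third. Hence $\Sigma_{k+1}$ is also connected and contains all vertices. The union of the $\Sigma_k$, $k\ge1$, is thus a connected subset of $L$. It contains the orbit of a vertex, so it is dense in $L$.
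\end{proof}

Irreducibility is unaffected by a change of variables, and no weaker condition with this property suffices.

\begin{corollary}\label{cor:iff}
Let \eqref{sys} be inconsistent. Then $\tA$ is irreducible if and only if, for every invertible $D\in\R^{n\times n}$, the limit set of RK applied to $\tA Dx\approx\tb$ has dimension $n-1$.
\end{corollary}

\begin{proof}
One direction is Corollary~\ref{cor:geom}(a). For the other, suppose that $W_J\cap W_{J'}=\{0\}$ for a partition of $[m]$ into nonempty sets. Choose $D$ so that the two groups of rows become orthogonal. In the new system, a projection from one group leaves the residuals of the other group unchanged. Hence $(\bigcup_{j\in J}H_j)\cap(\bigcup_{j\in J'}H_j)$ is invariant. It contains the limit set and has dimension $n-2$.
\end{proof}

\section{Analysis of the relaxation effect}\label{sec:relax}

Taking shorter steps is a standard way to damp noise. By \eqref{incl}, it never removes a point of $L$. In fact, once the steps are halved, the iterates also fill the cells that $L$ encloses.

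\begin{theorem}\label{thm:relax}
If $\lambda\le1/2$, then $\X\subseteq L_\lambda$ for every system \eqref{sys}. For every $\lambda\in(1/2,1]$ and every $n$, there is an irreducible inconsistent system for which $\xls\notin L_\lambda$.
\end{theorem}

\begin{proof}
Let $\lambda\le1/2$ and $z=x_w$. The conformal decomposition of $(w_ir_i(z))_i$ shows that every $i$ with $r_i(z)\ne0$ belongs to a circuit surrounding $z$. If $S$ is such a circuit, then Lemma~\ref{lem:simplex}, with $p=z+e$, gives
\[
z+e\in L_\lambda\quad\Longrightarrow\quad z+(I-\Pi_S)e\in L_\lambda.
\]
The same implication holds for $S=\{i\}$ when $r_i(z)=0$, since the point on the right is then $P_i(z+e)$. These sets $S$ cover $[m]$. Applying the implications cyclically and using Lemma~\ref{lem:prod}, we get $z\in L_\lambda$.

For the second assertion, let $g$ be a unit vector with positive entries. Consider the $n+1$ equations $g_j\xi_j=0$, $1\le j\le n$, and $g^\top\xi=1$ in the unknown $\xi\in\R^n$. They form an inconsistent circuit, so the matrix is irreducible. The least squares solution $z$ satisfies $g_jz_j=1/(n+1)$ for all $j$.

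The projections either set a coordinate to zero or add $(1-g^\top\xi)g$. They map the simplex $\Delta=\{\xi\ge0:g^\top\xi\le1\}$ into itself, and by convexity so do the $T_i$. Thus $\bigcup_iT_i(\Delta)$ is invariant and contains $L_\lambda$. For $\lambda=1$, this union lies in $\partial\Delta$ and misses $z$.

For $1/2<\lambda<1$, put $\theta=\lambda/(1-\lambda)>1$ and choose $g$ with $\theta g_1^2>1$. The unique preimage of $z$ under $T_i$ is $z'=z+\theta r_i(z)u_i$. For $i\le n$, we have $1-g^\top z'=(1-\theta)/(n+1)<0$. For $i=n+1$, the first coordinate of $z'$ is $(1/g_1-\theta g_1)/(n+1)<0$. Hence $z$ lies in no $T_i(\Delta)$.
\end{proof}

\section{Bounding the limit set}\label{sec:bound}

We now turn to outer bounds. The set $L$ contains every vertex, so any such bound must reflect the conditioning of all square subsystems, which $\smin$ does not do.

\subsection{Without any assumption on the noise}

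The following counterpart of Theorem~\ref{thm:ms} holds for every trajectory.

\begin{theorem}\label{thm:radius}
Let $\lambda\in(0,1]$ and $x_*\in\R^n$, and put
\[
\rho(x_*)=\max_{B\ {\rm basis}}\ \frac{\sum_{i\in B}|r_i(x_*)|}{\vol(B)}.
\]
For every choice of the rows and every $k$,
\[
\|x_k-x_*\|^2\le\|x_0-x_*\|^2+\rho(x_*)^2.
\]
Moreover, $L_\lambda$ lies in the closed ball of radius $\rho(x_*)$ centered at $x_*$.
\end{theorem}

Induction over subspaces is the classical route to boundedness, both for projections \cite{M} and for the perceptron \cite{BL}. We encode it in a family of potentials, which will be needed again in the next subsection.

\begin{lemma}\label{lem:pot}
Let $u_1,\ldots,u_m$ be any unit vectors, and let $d_1,\ldots,d_m\ge0$. For independent $S$, put
\[
\rho_S=\frac{\sum_{j\in S}d_j}{\vol(S)},\qquad\phi_S(x)=\dist(x,W_S)^2+\rho_S^2.
\]
Then $\rho_S$ is nondecreasing in $S$. If $x'-x\in\R u_i$ and $|u_i^\top x'|\le d_i$, then $\|x'\|^2\le\phi_{\{i\}}(x)$ and
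\begin{equation}\label{tri}
\phi_S(x')\le\begin{cases}
\phi_S(x)&\text{if }u_i\in W_S,\\
\phi_{\{i\}}(x)&\text{if }\|\Pi_Sx'\|\ge\rho_S,\\
\phi_{S\cup\{i\}}(x)&\text{otherwise.}
\end{cases}
\end{equation}
Along any sequence of such steps, $\|x_k\|^2\le\|x_0\|^2+\max_S\rho_S^2$.
\end{lemma}

\begin{proof}
If $s=\dist(u_i,W_S)>0$, then $\vol(S\cup\{i\})=s\vol(S)$. Since $\vol(S)\le1$,
\begin{equation}\label{mono}
\rho_{S\cup\{i\}}\ge(\rho_S+d_i)/s\ge\rho_S.
\end{equation}

The step does not change the distance to any subspace containing $u_i$. This gives the first case of \eqref{tri}, as well as $\|x'\|^2=\dist(x,\R u_i)^2+(u_i^\top x')^2\le\phi_{\{i\}}(x)$. The second case follows, because there $\phi_S(x')\le\|x'\|^2$.

In the third case, write $u_i=\Pi_Su_i+se$ with $\|e\|=1$. Then $s|e^\top x'|\le d_i+\sqrt{1-s^2}\,\rho_S$. By \eqref{mono},
\[
\rho_S^2+(e^\top x')^2\le\frac{\rho_S^2+2\sqrt{1-s^2}\,\rho_Sd_i+d_i^2}{s^2}\le\rho_{S\cup\{i\}}^2.
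\]
Adding $\dist(x',W_{S\cup\{i\}})^2=\dist(x,W_{S\cup\{i\}})^2$ to both sides proves \eqref{tri}. Consequently, $\max_S\phi_S$ does not increase along the steps. This function lies between $\phi_\emptyset(x)=\|x\|^2$ and $\|x\|^2+\max_S\rho_S^2$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Translate so that $x_*=0$, and take $d_i=|r_i(0)|$. Then $\max_S\rho_S=\rho(x_*)$. By Lemma~\ref{lem:pot}, the convex function $\max_S\phi_S$ is not increased by any $P_i$, and hence by any $T_i$. This proves the inequality. The closure of the orbit of $x_*$ is invariant, so it contains $L_\lambda$.
\end{proof}

\begin{remark}
The radius cannot be replaced by $c\,\rho(x_*)$ for any constant $c<1$. Take two lines meeting at a small angle $\theta$, a point $x_*$ on the bisector of that angle at distance one from the vertex, and a third line through $x_*$ perpendicular to the bisector. The vertex belongs to $L$, and $\rho(x_*)=1/\cos(\theta/2)$.
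\end{remark}

\subsection{With Gaussian noise}

For tall noisy systems, the limit set does resemble a ball when viewed at the right scale. That scale is set by the farthest weighted least squares solutions.

\begin{theorem}\label{thm:shape}
Fix $n\ge2$. For each $m>n$, let $A\in\R^{m\times n}$ and $b\in\R^m$ have entries bounded independently of $m$. Let the entries of $E$ and $\epsilon$ be independent centered Gaussian variables with fixed variances $\sigma_E^2>0$ and $\sigma_\epsilon^2>0$, respectively. Put $V=\max_{z\in\X}\|z\|$. As $m\to\infty$:
\begin{itemize}
\item[{\rm(a)}] both $V/m^n$ and $m^n/V$ are bounded in probability;
\item[{\rm(b)}] the Hausdorff distance between $V^{-1}L$ and the closed unit ball tends to zero in probability;
\item[{\rm(c)}] both $\|\xls\|$ and $\|\tA\xls-\tb\|/\smin$ are bounded in probability.
\end{itemize}
In particular, $V^{-1}\limsup_k\|x_k-\xls\|\to1$ in probability.
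\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ denote positive constants independent of $m$. Almost surely any $n$ rows are independent and the system is inconsistent. By Lemma~\ref{lem:wls}, $V$ is then the largest norm of a vertex.

We use two properties of the rows, both uniform in $i$ and $m$. The projection of $\ta_i$ onto any fixed nonzero subspace has density at most $C$. On any fixed bounded set, the density of $\ta_i$ is at least $c$. Let $\Vol(S)$ be the volume spanned by the unnormalized rows $\ta_i$, $i\in S$.

\smartparagraph{Step 1: proof of (a).} The columns of the inverse of the submatrix $\tA_B$ have norms $1/\dist(\ta_i,W_{B\setminus\{i\}})$. Hence
\[
\|v_B\|\le\sum_{i\in B}\frac{|\tb_i|}{\dist(\ta_i,W_{B\setminus\{i\}})},
\]
and the density bound gives ${\rm Prob}(\|v_B\|>t)\le C/t$. By a union bound, ${\rm Prob}(V>Km^n)\le C/K$ for every $K>0$.

For the lower bound, consider the singular matrix with rows $e_1,\ldots,e_{n-1}$ and $e_1+\cdots+e_{n-1}$. Let $U$ be a bounded neighborhood of it in which any $n-1$ rows span volume at least $1/2$. Put $\delta=Km^{-n}$, and let $\mathcal E_B$ be the event that $\tA_B\in U$ and $|\det\tA_B|\le\delta$. The determinant has nonzero gradient at a matrix of rank $n-1$, so ${\rm Prob}(\mathcal E_B)\ge c\delta$ for large $m$.

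On $\mathcal E_B$, each row of $\tA_B$ is within $2\delta$ of the span of the others. For $B\ne B'$, choose $i\in B\setminus B'$ and $j\in B'\setminus B$, and condition on all rows except these two. This gives ${\rm Prob}(\mathcal E_B\cap\mathcal E_{B'})\le C\delta^2$. Events with disjoint index sets are independent, and at most $Cm^{2n-1}$ pairs of index sets intersect. The number $N$ of events that occur therefore satisfies
\[
\mathbb EN\ge cK,\qquad{\rm Var}\,N\le\mathbb EN+CK^2/m.
\]
By Chebyshev's inequality, ${\rm Prob}(N=0)\le C/K+C/m$.

If $N>0$, choose $B$ and a unit vector $y$, depending only on $\tA$, with $\|\tA_B^\top y\|\le2\delta$. Then $\|v_B\|\ge|y^\top\tb_B|/(2\delta)$. By independence, $|y^\top\tb_B|\le1/K$ has probability at most $C/K$. Thus $V\ge m^n/(2K^2)$ with probability at least $1-C/K-C/m$.

\smartparagraph{Step 2: the nearly singular subsystems.} Let $\ell=\log m$, and now put $\delta=n\ell^{n+1}m^{-n}$. Call a basis $B$ \emph{thin} if $\Vol(B)\le\delta$. We claim that, with probability tending to one, the following hold.
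\begin{itemize}
\item[(E1)] For all $i$, $\|\ta_i\|\le\ell$ and $|\tb_i|\le\ell$. Also, $m^n/\ell\le V\le\ell m^n$.
\item[(E2)] If $|S|=n-1$, then $\Vol(S)\ge m^{-3(n-1)/4}$.
\item[(E3)] If $B$ is thin, $S\subset B$, and $|S|=n-1$, then $\Vol(S)\ge\ell^{-2n-4}$, and $\dist(\ta_j,W_S)\ge\ell^{-n-2}/m$ for all $j\notin B$.
\end{itemize}
Property (E1) follows from Gaussian tail bounds and (a). For $|S|=n-1$, $\Vol(S)$ is the product of the distances of each row from the span of the preceding ones. Each of these spans has codimension at least two, and $\|y\|^{-3/2}$ is locally integrable in the plane. Successive conditioning gives $\mathbb E\Vol(S)^{-3/2}\le C$. Hence (E2) fails with probability at most $Cm^{n-1}m^{-9(n-1)/8}\to0$.

Given the rows in $S$, a basis $B\supset S$ is thin with probability at most $C\delta/\Vol(S)$, independently of the rows outside $B$. A fixed pair $(S,B)$ thus violates (E3) with probability at most
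\[
C\delta\,\ell^{-n-2}\,\mathbb E\Vol(S)^{-3/2}+C\delta\,\ell^{-n-2}\,\mathbb E\Vol(S)^{-1}\le\frac{C}{\ell m^n}.
\]
There are at most $m^n$ pairs, and the claim follows.

From now on, assume (E1)--(E3) and take $m$ large. Write $X\lesssim Y$ for $X\le\ell^CY$. We apply Lemma~\ref{lem:pot} with $d_i=|\tb_i|/\|\ta_i\|$. By (E1), $\rho_S\le n\ell^n/\Vol(S)$. Therefore every basis with $\rho_B>V$ is thin, and (E2) gives
\begin{equation}\label{rhobar}
\max_jd_j\le\bar\rho:=\max_{|S|\le n-1}\rho_S\lesssim m^{3(n-1)/4}.
\end{equation}
Let $B=S\cup\{i\}$ be thin, with $|S|=n-1$, and let $\nu$ be a unit normal to $W_S$. By (E1), (E3), and Hadamard's inequality, every row in $B$ has norm $\gtrsim1$, and $\vol(S')\gtrsim1$ for every $S'\subset B$ of size $n-1$. Since $\Vol(B)=\Vol(S)|\ta_i^\top\nu|$, we obtain
\begin{equation}\label{thin}
\max_{j\in B}d_j\lesssim1,\quad\rho_S\lesssim1,\quad s:=|u_i^\top\nu|\lesssim m^{-n},\quad\min_{j\notin B}|u_j^\top\nu|\gtrsim m^{-1}.
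\end{equation}

\smartparagraph{Step 3: the outer bound in (b).} Fix $\eta\in(0,1)$ and put $R=(1+\eta)V$. We show that every trajectory with $x_0=0$ satisfies $\|x_k\|\le R+1$. The same bound then holds on $L$, which lies in the closure of the orbit of $0$.

Let $\Phi=\max_{|S|\le n-1}\phi_S$, so that
\[
\|x\|^2\le\Phi(x)\le\|x\|^2+\bar\rho^2.
\]
In particular, $\Phi(x_0)\le R^2$. It suffices to consider a maximal run of consecutive times at which $\Phi(x_k)>R^2$. Suppose that the run starts at time $p$, with $x_p=P_ix_{p-1}$ and $\phi_S(x_p)>R^2$, where $|S|\le n-1$. As $\Phi(x_{p-1})\le R^2$, only the third case of \eqref{tri} is possible, and only with $|S|=n-1$. So $B=S\cup\{i\}$ is a basis with $\rho_B>R$, and it is thin. Lemma~\ref{lem:pot} also gives $\|x_p\|\le R$.

Write $x_k=t_k\nu+h_k$ and $v_B=\bar t\nu+\bar h$, with $h_k,\bar h\in W_S$ and the sign of $\nu$ chosen so that $t_p\ge0$. Then
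\begin{equation}\label{start}
R-\rho_S\le t_p\le R,\qquad\|h_p\|\le\rho_S,\qquad|\bar t|\le V,\qquad\|\bar h\|\le\rho_S.
\end{equation}
For the last bound, note that $|u_j^\top\bar h|=d_j$ for $j\in S$, and that the vectors of the basis of $W_S$ dual to these $u_j$ have norms at most $1/\vol(S)$.

Consider the times $k$ in the run for which all steps from $x_p$ to $x_k$ use rows in $B$. These steps fix $v_B$, so
\begin{equation}\label{fejer}
\|x_k-v_B\|\le\|x_p-v_B\|,\qquad\text{and hence}\qquad\|x_k\|\le4V.
\end{equation}
A step with row $j\in B$ moves $h_k$ parallel to $\Pi_Su_j$, to a point $h_{k+1}$ with
\[
|(\Pi_Su_j)^\top h_{k+1}|\le d_j+4Vs\lesssim1.
\]
We have $\Pi_Su_j=u_j$ for $j\in S$, and $\|\Pi_Su_i-u_i\|=s$. So these $n$ vectors have norms in $[1/2,1]$, and any $n-1$ of them span volume $\gtrsim1$. Lemma~\ref{lem:pot}, applied in $W_S$ to their normalizations, gives $\|h_k\|\lesssim1$.

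Within the run, $t_k^2>R^2-\bar\rho^2-\|h_k\|^2\ge R^2/4$. Each step changes $t_k$ by at most $8Vs\lesssim1$. Thus $t_k$ cannot change sign, and $t_k\ge R/2$. On the other hand, \eqref{start} gives $t_p-\bar t\ge\eta V/2$, and \eqref{fejer} gives $(t_k-\bar t)^2\le(t_p-\bar t)^2+4\rho_S^2$. It follows that $t_k\le R+4\rho_S^2/(\eta V)$. Altogether,
\begin{equation}\label{cap}
\|x_k\|^2\le R^2+\ell^C\le(R+1)^2.
\end{equation}

Now suppose that the next step uses a row $j\notin B$. By \eqref{thin},
\[
|u_j^\top x_k|\ge t_k|u_j^\top\nu|-\|h_k\|\gtrsim m^{n-1}.
\]
Since $\|x_{k+1}\|^2=\|x_k\|^2-(u_j^\top x_k)^2+d_j^2$, the estimates \eqref{rhobar} and \eqref{cap} yield
\[
\Phi(x_{k+1})\le R^2+\ell^C-(u_j^\top x_k)^2+2\bar\rho^2\le R^2.
\]
This step ends the run. Hence \eqref{cap} holds throughout the run, as required.

\smartparagraph{Step 4: the inner bound in (b).} We use the familiar fact that many projections through small angles turn a vector with little loss of length. Fix an integer $q\ge3$. Let $v$ be a vertex of norm $V$, and let $\|z\|\le V\cos^q(\pi/q)$.

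Work in a two-dimensional subspace containing $v$ and $z$. A projector $I-gg^\top$, with $g$ a unit vector in this subspace, can turn a vector through any angle $\alpha\in[-\pi/2,\pi/2]$, multiplying its length by $\cos\alpha$. Thus $q$ equal turns align $v$ with $z$ and leave length at least $\|z\|$. Two further turns, through suitable angles $\alpha$ and $-\alpha$, produce $z$.

With probability tending to one, every unit vector is within $\eta/(q+2)$ of some $u_i$. Indeed, each cap in a fixed finite cover of the sphere contains $u_i$ with probability at least $c$, independently in $i$. Replace each of the $q+2$ projectors by a projection $P_i$ with $u_i$ this close to $g$. For $\|y\|\le V$,
\[
\|P_ix-(I-gg^\top)y\|\le\|x-y\|+2V\|u_i-g\|+d_i.
\]
So the orbit of $v$, which lies in $L$, comes within $2\eta V+(q+2)\bar\rho$ of $z$. Since $\bar\rho/V\to0$ and $\cos^q(\pi/q)\to1$, taking $\eta$ small and $q$ large completes the proof of (b).

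\smartparagraph{Step 5: proof of (c).} Both quantities are at most $\|\tb\|/\smin$. We have $\mathbb E\|\tb\|^2\le Cm$ and $\mathbb E\,\tA^\top\tA\succeq m\sigma_E^2I$. Each entry of $\tA^\top\tA$ has variance at most $Cm$, so $\smin^2\ge m\sigma_E^2/2$ with probability tending to one.

The final assertion follows from (a)--(c) and Proposition~\ref{prop:L}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:ms} and~\ref{thm:shape} are compatible. The first says that a late iterate is unlikely to be far from $\xls$. The second describes the places to which the iterates keep returning, and makes no claim about the waiting time between returns.
\end{remark}

\section{Worked examples}\label{sec:examples}

We close with examples that can be computed exactly.

\myNum{i} \smartparagraph{Limit points outside the mean squared horizon.} For $0<\delta<1$, take the equations $\xi_1=0$, $\xi_2=0$, and $\delta\xi_1+\xi_2=1$. Here $\smin=1$ and $\xls=(\delta,1)/(2+\delta^2)$, and the horizon of Theorem~\ref{thm:ms} at $\xls$ is $(2+\delta^2)^{-1/2}$. The three projections preserve the boundary of the right triangle with vertices $(0,0)$, $(0,1)$, and $(1/\delta,0)$. By Corollary~\ref{cor:geom}(b), $L$ equals this boundary. Its diameter is unbounded as $\delta\to0$.

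\myNum{ii} \smartparagraph{Irreducible systems in the plane.} Let $n=2$ in Corollary~\ref{cor:geom}. Each set $L\cap H_i=P_i(L)$ is compact and connected, so $L$ is a union of $m$ segments of positive length. The requirement that each $P_j$ map the $i$-th segment into the $j$-th is a system of linear inequalities in the $2m$ endpoints. Since $L$ is the smallest invariant set, it is obtained exactly by minimizing the total length under these constraints, which is a linear program.

\myNum{iii} \smartparagraph{A reducible system with a fractal limit set.} Take the lines $\xi_1=0$ and $\xi_1=1$, and a third line that meets them at an angle $\theta\in(\pi/4,\pi/2)$. Parametrize the third line by $\xi_1$. On it, $P_3P_1$ and $P_3P_2$ are contractions of ratio $\cos^2\theta<1/2$ with fixed points $0$ and $1$. They generate a Cantor set $\Gamma$. Since $P_1P_2=P_1$ and $P_2P_1=P_2$, we have $L=\Gamma\cup P_1(\Gamma)\cup P_2(\Gamma)$. Its dimension is $\log2/\log(\cos^{-2}\theta)$, which takes every value in $(0,1)$. An arbitrarily small tilt of one of the parallel lines makes the system irreducible and turns $L$ into three segments.

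\myNum{iv} \smartparagraph{Limit points far from every weighted least squares solution.} For $0<\delta<1$, take the four facet planes of the tetrahedron with vertices $(\pm1,0,0)$ and $(\pm1,1\mp\delta,\pm\delta)$. The set $\X$ is this tetrahedron, and it lies in the ball of radius $3$ about the origin. Two of its edges lie on the first coordinate axis and on the line $\{(t,1-\delta t,\delta t):t\in\R\}$. By Lemma~\ref{lem:prod}, $L$ is preserved by the projections onto these two lines. Alternating them leads to the closest pair of points, which occurs at $t=1/(2\delta)$. Hence $(1/(2\delta),0,0)\in L$. Without a randomness assumption such as that of Theorem~\ref{thm:shape}, the size of $\X$ does not control the size of $L$.

\end{document}
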